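# Parametric Control of Undirected Linear Oscillator Networks by a Single Waveform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear second-order oscillator networks in which all edges of one subnetwork are modulated by the same scalar periodic signal. For symmetric stiffness and damping matrices, which need not commute or be definite, and with no bound on the amplitude, we determine exactly which monodromy matrices such a signal can produce. At every period they fill a coset of a Lie group computed from the network. This gives a necessary and sufficient condition for vibrational stabilization, and a formula for the optimal decay rate, which is the same at every frequency. On a connected graph with generic weights and nodal dampings, any subnetwork can produce any monodromy matrix permitted by Liouville's formula, once the common phase shift is factored out. For undamped networks that remain unstable when the forced edges are made rigid, we also bound the robustness of every stabilizing waveform.

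## I. Introduction and Problem Formulation

A periodic change of stiffness can make a stable oscillator unstable, as in parametric resonance. It can also make an unstable one stable, as in the Kapitza pendulum. Neither effect needs a sensor. For a single oscillator both are described by Hill's equation, stabilization is possible at low frequencies as well as high ones [2], and optimal waveforms have been studied [3].

Chikmagalur and Bamieh [1] introduced a network version of this equation, motivated by deep brain stimulation and by power transmission. They located its first-order instability tongues in the undamped case and related the widths of the tongues to a controllability test. They left open the treatment of damping that does not commute with the Laplacian. We study their model with general damping and a general waveform:

$$\ddot\phi+D\dot\phi+\big(L+f(t)P\big)\phi=0,\qquad f(t+T)=f(t). \tag{1}$$

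Here $\phi\in\mathbb R^n$, $L$ is the stiffness matrix, $D$ is the damping matrix, and $P\neq0$ is a symmetric matrix describing the forced subnetwork. In applications $L$ and $P$ are graph Laplacians. The forced part may be a single edge or the whole network ($P=L$). In every case there is only one scalar input $f$. We allow negative weights and negative damping, so the unforced network may have many unstable modes.

We answer three questions, with the amplitude of $f$ unrestricted.

- Which monodromy matrices can (1) have at a given period $T$?
- When does some waveform stabilize the network, and what is the best decay rate?
- How do the answers depend on the frequency and on the subnetwork?

Earlier answers either allow more inputs or give sufficient conditions. Meerkov's trace criterion [4] lets the designer choose which entries of the system matrix vibrate. The graph-theoretic conditions of [5], [6] are sufficient conditions for first-order networks under fast, separately designed edge vibrations. For mechanical systems with one input, Acheson [7] stabilizes a chain of inverted pendulums, and Tondl [8] transfers damping between two modes. When $P$ has rank one, stabilizing (1) is an instance of Brockett's problem on time-varying output feedback [9], [10], and the Lie algebras that occur were classified in [11]. When $P$ has higher rank, the gain matrix is confined to the line $\mathbb RP$, so results for a free gain matrix do not apply. This case is our main concern.

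The Lie algebra of a bilinear system gives a classical upper bound on its reachable set [12]. For one input, a noncompact group and a fixed time, that bound need not be attained, because some brackets can be followed in only one direction (see [13] for the local theory). We show that reciprocity, meaning the symmetry of $L$ and $D$, removes all such obstructions. We use the enlargement method of Jurdjevic and Kupka [14]. The reversal of oscillator motion by stiffness pulses goes back to Mielnik [15]; see also [16] for small-time controllability of harmonic oscillators. The new steps are Lemmas 1 and 2, which carry this idea through an arbitrary damped network.

Section II states the main theorem and derives the optimal decay rate. Section III applies these results to graphs with nodal damping. Section IV gives a limit on robustness and shows that our hypothesis cannot be dropped. Section V concludes, and the longer proofs are in the Appendix. We first collect some preliminaries.

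### A. Properties of the Generator

With $x=(\phi,\dot\phi)\in V:=\mathbb R^{2n}$, system (1) is $\dot x=(A-fN_P)x$, where

$$A=\begin{bmatrix}0&I\\-L&-D\end{bmatrix},\qquad N_R=\begin{bmatrix}0&0\\R&0\end{bmatrix}.$$

Let $\Phi_f(t)$ be its propagator, so that $\Phi_f(T)$ is the monodromy matrix. Since $N_RN_{R'}=0$ and $N_RAN_{R'}=N_{RR'}$, we have

$$[[N_R,A],N_{R'}]=N_{RR'+R'R}, \tag{2}$$

$$e^{kN_R}Ae^{-kN_R}=A+k[N_R,A]-k^2N_{R^2}. \tag{3}$$

Let $\mathfrak g$ be the smallest Lie algebra that contains $N_P$ and satisfies $[A,\mathfrak g]\subset\mathfrak g$. It is generated by the matrices $\mathrm{ad}_A^kN_P$, $k\ge0$, and its elements are traceless. Let $G$ be the group generated by $e^{\mathfrak g}$.

By (2), $N_R\in\mathfrak g$ implies $N_{R^k}\in[\mathfrak g,\mathfrak g]$ for all $k\ge2$. The symmetric matrix $P$ is a linear combination of $P^2,P^3,\dots$, so $N_P\in[\mathfrak g,\mathfrak g]$, and minimality gives $\mathfrak g=[\mathfrak g,\mathfrak g]$. The derived algebra of a real matrix Lie algebra is the Lie algebra of an algebraic group [17, Cor. 7.9]. Hence $G$ is closed in $GL(V)$.

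The matrices $e^{tA}$ normalize $G$, and $e^{-tA}\Phi_f(t)$ solves a linear equation whose coefficient lies in $\mathfrak g$. Therefore every locally integrable $f$ satisfies

$$\Phi_f(T)\in Ge^{TA}. \tag{4}$$

### B. Growth Rates

If $L\mathbf 1=P\mathbf 1=0$, a common shift of all phases is an equilibrium for every $f$. We may then work on $V/W_0$ with $W_0=\mathbb R(\mathbf 1,0)$, which we call working *modulo the shift*. Otherwise we take $W_0=\{0\}$. The growth rate is

$$\sigma(f)=\limsup_{t\to\infty}\frac1t\log\|\Phi_f(t)\|_{V/W_0}.$$

A periodic waveform is exponentially stabilizing exactly when $\sigma(f)<0$.

## II. Subnetwork Parametric Excitation

We use the following hypothesis. Its second alternative allows directed networks and gyroscopic forces.

**(H)** The matrix $P\ne0$ is symmetric. In addition, either $L$ and $D$ are symmetric, or all nonzero eigenvalues of $P$ are simple.

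Our main result is that (4) is then the only constraint.

**Theorem 1 (Monodromy assignment).** *Assume (H). For every $T>0$ and every $M\in Ge^{TA}$, there is a $T$-periodic trigonometric polynomial $f$ with zero mean such that $\Phi_f(T)=M$. If $P\succeq0$, the zero-mean condition can be replaced by the condition $f>0$.*

Three features of the result are worth noting.

- It needs no genericity or nonresonance assumption.
- For each $X\in\mathfrak g$, the network can be made to agree exactly with the time-invariant system $\dot x=(A+X)x$ at all multiples of $T$.
- When $P$ is a Laplacian with positive weights, this can be done without ever weakening an edge.

The proof, in Appendices A–D, proceeds as follows.

1. Short, time-symmetric bursts produce an independent impulse of either sign on each eigenspace of $P$ with nonzero eigenvalue.
2. These impulses propagate through the network. Reciprocity makes each one-directional term a symmetric stiffness. Such a term is part of a rotation and can therefore be reversed.
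3. An implicit function argument turns approximate assignment into exact assignment.

### A. The Optimal Decay Rate

Choose a maximal chain $W_0\subset W_1\subset\dots\subset W_q=V$ of subspaces invariant under both $A$ and $N_P$. Let $A_j$ be the map induced by $A$ on $W_j/W_{j-1}$, and put

$$\alpha_j=\frac{\operatorname{tr}A_j}{\dim(W_j/W_{j-1})},\qquad \sigma_*=\max_j\alpha_j .$$

By the Jordan–Hölder theorem these numbers do not depend on the chain, apart from their order.

**Theorem 2 (Stabilizability criterion).** *Assume (H). Every locally integrable $f$, periodic or not, has $\sigma(f)\ge\sigma_*$. For every $T>0$, the growth rates attained by either class of waveforms in Theorem 1 form exactly the interval $[\sigma_*,\infty)$. In particular, (1) can be exponentially stabilized on $V/W_0$ if and only if $\sigma_*<0$, and it can then be stabilized at every period.*

*Proof.* The nilpotent matrix $N_P$ has trace zero on each quotient. By Liouville's formula, $\Phi_f(t)$ has determinant $e^{t\operatorname{tr}A_j}$ on the $j$th quotient. Hence $\sigma(f)\ge\alpha_j$.

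The Lie algebra $\mathfrak g+\mathbb RA$ acts completely reducibly on $\bar V=\bigoplus_jW_j/W_{j-1}$. A completely reducible real matrix Lie algebra is the direct sum of its center and its derived algebra [18, Ch. III]. So there is $X\in\mathfrak g$ such that $Z=A-X$ commutes on $\bar V$ with $A$ and $\mathfrak g$.

By Schur's lemma, the minimal polynomial of $Z$ on each quotient is irreducible over $\mathbb R$. All its eigenvalues there have the same real part. That real part is $\alpha_j$, because $X\in[\mathfrak g,\mathfrak g]$ is traceless on the quotient.

Theorem 1 realizes $e^{r[N_P,A]}e^{TZ}$ for every real $r$. At $r=0$ the growth rate is $\sigma_*$. The two factors commute on $\bar V$, and $[N_P,A]$ has the eigenvalues $\pm p$ for each nonzero eigenvalue $p$ of $P$. The growth rate is therefore continuous in $r$ and tends to infinity as $r\to\infty$. ∎

### B. Controllability Interpretation

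The numbers $\alpha_j$ can be read from the response of the network at the forced edges. Let $\Pi$ be the orthogonal projector onto $\operatorname{ran}P$, and define on that space

$$\mathcal T(s)=\Pi(s^2I+sD+L)^{-1}\Pi=\sum_{k\ge1}M_ks^{-k-1}.$$

The first coefficients are

$$M_1=\Pi,\qquad M_2=-\Pi D\Pi,\qquad M_3=\Pi(D^2-L)\Pi. \tag{5}$$

Call $s\in\mathbb C$ *hidden* if $(s^2I+sD+L)u=0$ and $Pu=0$ for some $u\ne0$.

**Proposition 1.** *Let $L,D,P$ be symmetric and $W_0=\{0\}$. Split $\operatorname{ran}P$ orthogonally into minimal subspaces $U_j$ invariant under $P$ and all $M_k$. The values taken by the $\alpha_j$ are the real parts of the hidden numbers, together with the arithmetic means of the poles of the blocks $\mathcal T|_{U_j}$. Poles are counted as eigenvalues of a minimal realization.*

*Proof.* Write $N_P=BPC$, where $Bu=(0,u)$ for $u\in\operatorname{ran}P$ and $Cx=\Pi\phi$. Then $M_k=CA^kB$. Let $\mathcal R$ and $\mathcal N$ be the reachable and unobservable subspaces of $(A,B,C)$.

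The matrix $N_P$ acts as zero on $\mathcal R\cap\mathcal N$ and on $V/\mathcal R$. By the eigenvector test and symmetry, the eigenvalues of $A$ on these two spaces together are exactly the hidden numbers.

The remaining quotient $\mathcal R/(\mathcal R\cap\mathcal N)$ is a minimal realization of $\mathcal T$. It is thus the direct sum of minimal realizations of the blocks, and it suffices to show that each summand is irreducible. Let $W\ne0$ be an invariant subspace of the $j$th summand. Observability gives $U:=CW\neq0$. Since $BPU\subset W$, we have $M_kPU\subset U$ for every $k$. Taking $k=1$ gives $PU=U$, and minimality of $U_j$ then gives $U=U_j$. By controllability, $W$ is the whole summand. ∎

Working modulo the shift removes one factor with $\alpha_j=0$.

In the undamped model of [1], $\mathcal T$ is even in $s$, so every pole mean is zero. Thus, for symmetric $L$ and $P$, **an undamped network can be freed of exponential growth if and only if no eigenvector of $L$ with negative eigenvalue lies in $\ker P$.** The number of unstable modes and their growth rates play no role.

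## III. Stability Analysis for Graphs with Nodal Damping

Fix a connected graph with $n\ge2$ nodes. For an edge $e=\{i,k\}$, we also write $e$ for the difference of the $i$th and $k$th coordinate vectors. In this section

$$L=\sum_e w_e\,ee^\top,\qquad D=\operatorname{diag}(d_1,\dots,d_n),$$

and we work modulo the shift, in dimension $2n-1$.

### A. Full-Network Parametric Forcing

When $P=L$ and the damping commutes with $L$, the system splits into scalar equations, and each mode keeps its own damping coefficient. Unequal nodal dampings allow the modes to share their damping.

**Corollary 1.** *Let $P=L$, with positive edge weights. Suppose that the $d_i$ are distinct and have nonzero sum. Then, at every period, the smallest attainable growth rate is*

$$\sigma_*=-\frac{d_1+\dots+d_n}{2n-1}. \tag{6}$$

*Proof.* Since $\ker P=\mathbb R\mathbf 1$ and $d$ is not constant, the only hidden number is $0$. It is a simple eigenvalue of $A$, because the derivative of $\det(s^2I+sD+L)$ at $0$ is a positive multiple of $\sum d_i$. So $\mathcal T$ has $2n-1$ poles, and their sum is $-\sum d_i$.

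Suppose that $\mathbf 1^\perp$ splits into two nonzero orthogonal subspaces invariant under $P$ and all $M_k$. By (5), both are invariant under $\Pi D\Pi$ and under

$$\Pi D^2\Pi-(\Pi D\Pi)^2=\tfrac1n\Pi dd^\top\Pi.$$

One of them is therefore orthogonal to $d$, and hence invariant under $D$. Since the $d_i$ are distinct, it contains a coordinate vector. This is impossible inside $\mathbf 1^\perp$. There is thus only one block in Proposition 1. ∎

For example, one sufficiently damped node can compensate for negative damping at all the others.

### B. Arbitrary Subnetworks

For generic networks, the choice of subnetwork places no restriction on what can be achieved.

**Theorem 3.** *For every connected graph there is a nonzero polynomial in $(w,d)$ with the following property. Suppose that it does not vanish at $(w,d)$, and let $P$ be the Laplacian of any nonempty set of edges with any positive weights. Then, modulo the shift, the monodromy matrices attainable at any period $T$ are exactly the real matrices of size $2n-1$ with determinant $e^{-T\sum d_i}$. Either class of waveforms in Theorem 1 suffices, and (6) holds.*

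The proof is in Appendix E. In particular, forcing any subnetwork can make a generic network reproduce, modulo the shift and at all multiples of $T$, the motion of any other network on the same nodes with the same total damping.

### C. Weak Damping and Small Amplitudes

The waveforms above may be large. For weak damping, a small explicit waveform comes close to (6). It combines Tondl's mechanism [8] with stabilization by rotation [19], and it uses the difference frequencies that [1] identifies as false predictions of instability.

Let the weights be positive. Write $\Omega_1\le\dots\le\Omega_{n-1}$ for the nonzero natural frequencies and $v_l$ for corresponding orthonormal eigenvectors of $L$. For a subnetwork Laplacian $P$, the signed tongue slopes of [1] are

$$a_{lm}=\frac{v_l^\top Pv_m}{2\sqrt{\Omega_l\Omega_m}}.$$

**Proposition 2.** *Let $D=\epsilon\operatorname{diag}(d)$, where $d$ has mean $\bar d>0$. Suppose that $a_{lm}\ne0$ for $l>m$, and that the differences $\Omega_l-\Omega_m$, $l>m$, are positive, distinct, and different from all sums $\Omega_j+\Omega_k$. Then there is a skew-symmetric matrix $K$, independent of $\epsilon$, such that the quasiperiodic waveform*

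$$f(t)=2\epsilon\sum_{l>m}\frac{K_{lm}}{a_{lm}}\sin\big((\Omega_l-\Omega_m)t\big)$$

*has $\sigma(f)\le-\epsilon\bar d/2+o(\epsilon)$ as $\epsilon\downarrow0$.*

*Proof.* Use as coordinates the mean velocity $\nu$ and the amplitudes

$$\zeta_l=e^{\mathrm i\Omega_lt}\,v_l^\top\big(\Omega_l^{1/2}\phi+\mathrm i\,\Omega_l^{-1/2}\dot\phi\big).$$

The coefficients of the resulting equations are $\epsilon$ times finite sums of exponentials. Averaging gives

$$\dot\nu=-\epsilon\bar d\,\nu,\qquad \dot\zeta=\epsilon(K-\Delta)\zeta,$$

where $\Delta$ is diagonal with entries $\frac12v_l^\top\operatorname{diag}(d)v_l$. A bounded near-identity change of variables leaves a remainder of order $\epsilon^2$, uniformly in time.

The diagonal entries of $\Delta$ have mean $\bar d/2$. Choose an orthonormal basis in which $\Delta$ has constant diagonal. In that basis, let $K$ be the skew-symmetric matrix that agrees with $\Delta$ below the diagonal. Then $K-\Delta$ is triangular, with all eigenvalues equal to $-\bar d/2$. Gronwall's inequality finishes the proof. ∎

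To leading order, this is a fraction $1-\frac1{2n}$ of the largest decay rate allowed by Liouville's formula.

## IV. The Effect of Uncertainty

Theorem 1 uses exact knowledge of the network. Suppose instead that the static strength of the forced subnetwork has an unknown offset $\theta$:

$$\ddot\phi+\big(L+(\theta+f(t))P\big)\phi=0. \tag{7}$$

Let $\Theta_f$ be the set of real $\theta$ for which (7) has no exponentially growing solution.

For $P\succeq0$, the compression of $L$ to $\ker P$ describes the network with the forced edges made rigid. If this compression is positive definite, constant stiffening works and $\Theta_f$ can contain a half-line. If it has a negative eigenvalue, stabilization may still be possible, but its robustness is limited.

**Theorem 4 (Robustness bound).** *Let $L$ be symmetric and $P\succeq0$. Suppose that the compression of $L$ to $\ker P$ has an eigenvalue $-\kappa^2$, $\kappa>0$, with unit eigenvector $u$. Then, for every piecewise continuous periodic $f$, the Lebesgue measure of $\Theta_f$ satisfies*

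$$|\Theta_f|\le\frac{u^\top LP^+Lu}{\kappa^2},$$

*where $P^+$ is the pseudoinverse. When $n=2$ and $P$ has rank one, the right side is the supremum of $|\Theta_f|$ over all such $f$.*

The proof, in Appendix F, also applies to complex offsets. If $h(\theta)$ is the sum of the positive Lyapunov exponents of (7), it gives

$$h(\theta)\ge\kappa-\frac{u^\top LP^+Lu}{2\kappa\operatorname{Im}\theta}\qquad(\operatorname{Im}\theta>0). \tag{8}$$

This shows that (H) cannot be dropped. Take $D=0$ and

$$L=\begin{bmatrix}\mathrm i&1\\1&-1\end{bmatrix},\qquad P=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$

By (8) with $\theta=\mathrm i$, every real periodic waveform gives $h\ge\frac12$. Separating real and imaginary parts produces a real system with $n=4$, a nonsymmetric $L$, and a symmetric $P$ with a double nonzero eigenvalue. The complex pair $(A,N_P)$ is traceless. It is also irreducible, since the system is controllable and observable from the first coordinate. All $\alpha_j$ of the real system therefore vanish, so Theorems 1 and 2 both fail for it.

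## V. Conclusion and Further Questions

For undirected linear networks with unrestricted forcing amplitude, we have reached the following conclusions.

- One scalar waveform achieves everything that the Lie algebra of the network allows, at every period.
- The optimal decay rate is determined by the hidden modes and by the means of the poles seen from the forced subnetwork.
- For generic weights and nodal dampings on a connected graph, only the total damping matters, whichever subnetwork is forced.

Outside the setting of Proposition 2, we have no bound on the amplitude or on the number of harmonics required. It would be useful to know how these grow with the size of the network, and to find the optimal rate under an amplitude constraint. The exact robustness margin for larger networks, and its dependence on damping, also remain open.

## Appendix

### A. Enlargement Rules

Let $\mathcal F$ be the class of piecewise continuous waveforms on finite intervals with zero integral. If $P\succeq0$, we may instead let $\mathcal F$ consist of the nonnegative waveforms. Both classes are closed under concatenation and time reversal.

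Let $\mathcal M_t$ be the closure in $GL(V)$ of the matrices $\Phi_f(t)$, where $f\in\mathcal F$ is defined on $[0,t]$. Then $\mathcal M_t\mathcal M_{t'}\subset\mathcal M_{t+t'}$. Define

$$\begin{aligned}
\mathcal S&=\{g\in GL(V): g\mathcal M_t\cup\mathcal M_tg\subset\mathcal M_t\text{ for all }t>0\},\\
\mathcal W&=\{Y:e^{tY}\in\mathcal S\text{ for all }t\ge0\},\\
\mathcal C&=\{X:e^{tX}\in\mathcal M_t\text{ for all }t>0\}.
\end{aligned}$$

The closed semigroup $\mathcal S$ consists of the operations that cost no time. The space $\mathfrak h=\mathcal W\cap(-\mathcal W)$ is the Lie algebra of the closed group $\mathcal S\cap\mathcal S^{-1}$. Clearly $A\in\mathcal C$. We use five rules.

**(R1)** If $g_k\in\mathcal M_{t_k}$, $t_k\to0$, and $g_k\to g\in GL(V)$, then $g\in\mathcal S$. To see this, rescale a given waveform from $[0,t]$ to $[0,t-t_k]$, multiply its propagator by $g_k$ on either side, and take the limit.

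**(R2)** The set $\mathcal C$ is closed and convex, $\mathcal W$ is a closed convex cone, and $\mathcal C+\mathcal W\subset\mathcal C$. Both sets are invariant under conjugation by $e^{\mathfrak h}$. These facts follow from the definitions and the Trotter product formula.

**(R3)** If $X_k\in\mathcal C$, $c_k\downarrow0$, and $c_kX_k\to Y$, then $Y\in\mathcal W$. This follows from (R1). In particular, if $X+\mathbb RY\subset\mathcal C$, then $Y\in\mathfrak h$.

**(R4)** If $Y\in\mathcal W$ generates a bounded one-parameter group, then $Y\in\mathfrak h$. Indeed, by recurrence each $e^{-tY}$ is a limit of matrices $e^{t_kY}$ with $t_k>0$.

**(R5)** Suppose that $L$ and $D$ are symmetric, and put

$$X^\sharp=\Sigma^{-1}X^\top\Sigma,\qquad \Sigma=\begin{bmatrix}D&I\\I&0\end{bmatrix}.$$

This involution reverses products and satisfies $A^\sharp=A$ and $N_R^\sharp=N_{R^\top}$. It therefore sends $\Phi_f(t)$ to the propagator of the time-reversed waveform. Hence it preserves $\mathcal M_t$, $\mathcal S$, and $\mathfrak h$.

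### B. Impulses on the Eigenspaces of $P$

**Lemma 1.** *If $\Pi_0$ is the spectral projector of a nonzero eigenvalue of $P$, then $N_{\Pi_0}\in\mathfrak h$.*

*Proof.* For nonnegative waveforms put $Q=P$, and for zero-mean waveforms put $Q=P^2$. In both cases $Q\succeq0$ and

$$A-uN_Q\in\mathcal C\qquad\text{for all }u\ge0. \tag{9}$$

In the first case this is immediate. In the second, opposite pulses at the two ends of an interval show that $e^{kN_P}Ae^{-kN_P}\in\mathcal C$. Averaging (3) over $\pm k$ then gives (9).

By approximation with step functions, $\mathcal M_t$ contains the propagator of $A-u(\cdot)N_Q$ over $[0,t]$ for every piecewise continuous $u\ge0$.

Let $q_1,\dots,q_r$ be the distinct positive eigenvalues of $Q$, with projectors $\Pi_1,\dots,\Pi_r$. For a function $b$, let $y_j$ solve

$$y_j''+q_jb(s)y_j=0,\qquad y_j(0)=1,\quad y_j'(0)=0.$$

We claim that there are $\ell\ge2$ and a continuous $b\ge\frac12$ on $[0,\ell]$, equal to $1$ outside $[1,2]$, such that $y_j'(\ell)=0$ for every $j$.

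The polar angle $\vartheta_j$ of $(y_j,-y_j'/\sqrt{q_j})$ satisfies

$$\vartheta_j'=\sqrt{q_j}\,(\sin^2\vartheta_j+b\cos^2\vartheta_j).$$

At $b=1$, a variation $\beta$ supported in $(1,2)$ changes $\vartheta_j(2)$ to first order by $\sqrt{q_j}\int\beta(s)\cos^2(\sqrt{q_j}s)\,ds$. The functions $\cos^2(\sqrt{q_j}s)$ are linearly independent on every interval. Small variations therefore produce all sufficiently small vectors of phase shifts. By Dirichlet's approximation theorem, we can choose $\ell\ge2$ with all $\ell\sqrt{q_j}$ as close to $\pi\mathbb Z$ as we wish. Correcting these phases proves the claim.

Extend $b$ evenly about $\ell$. Let $Y(s)$ act as $y_j(s)$ on $\operatorname{ran}\Pi_j$ and as the identity on $\ker Q$. Then $Y$ is even about $\ell$, so $Y(2\ell)=I$ and $Y'(2\ell)=0$.

Take a continuous $v$ supported in $[0,1]$, and apply

$$u(t)=\delta^{-2}b(t/\delta)+\delta^{-1}v(t/\delta),\qquad 0\le t\le2\ell\delta.$$

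This is nonnegative for small $\delta$. In the time $s=t/\delta$, the equation becomes

$$\phi''+bQ\phi=-\delta(D\phi'+vQ\phi)-\delta^2L\phi.$$

At $\delta=0$, constancy of the scalar Wronskians shows that its propagator over $[0,2\ell]$ has the form $\begin{bmatrix}I&*\\0&I\end{bmatrix}$.

Let $X$ be the matrix solution with $X(0)=I$ and $X'(0)=0$. Then $X=Y+O(\delta)$ in $C^1$. Integrating $(YX'-Y'X)'=Y(X''+bQX)$ gives

$$X'(2\ell)=-\delta\int_0^{2\ell}\big(YDY'+vQY^2\big)\,ds+O(\delta^2).$$

The damping term is odd about $\ell$, so its integral is zero.

Returning to the variables $(\phi,\dot\phi)$ multiplies the upper right block of the propagator by $\delta$ and divides the lower left block by $\delta$. The propagator therefore converges to $e^{-N_R}$, where

$$R=\sum_jq_j\Big(\int_0^1v(s)\cos^2(\sqrt{q_j}s)\,ds\Big)\Pi_j.$$

By linear independence, the coefficients can be any real numbers. Rule (R1) gives $N_{\Pi_j}\in\mathfrak h$ for all $j$. This finishes the case $Q=P$.

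If $Q=P^2$, we now know that $N_{P^2}\in\mathfrak h$. By (3) and (R2), $A+\mathbb R[N_P,A]\subset\mathcal C$, so $[N_P,A]\in\mathfrak h$. Identity (2) gives $N_{P\Pi_j}\in\mathfrak h$. The required projectors of $P$ are among the matrices $\frac12(\Pi_j\pm q_j^{-1/2}P\Pi_j)$. ∎

### C. Propagation Through the Network

**Lemma 2.** *Let $\Pi_0$ be an orthogonal projector with $N:=N_{\Pi_0}\in\mathfrak h$. Suppose that $L$ and $D$ are symmetric, or that $\Pi_0$ has rank one. Then $\mathrm{ad}_A^kN\in\mathfrak h$ for every $k\ge0$.*

*Proof.* In the rank-one case, all conditions involving $\sharp$ below are to be omitted.

*Step 1: a grading.* Put $H=[N,A]$. By (3), $A+kH-k^2N\in\mathcal C$ for all real $k$. Adding $k^2N$ and applying (R3) gives $H\in\mathfrak h$.

Since $N^2=0$ and $NAN=N$, the matrix $H$ acts as $1$, $0$, and $-1$ on $\operatorname{ran}N$, $\ker N/\operatorname{ran}N$, and $V/\ker N$, respectively. It is therefore diagonalizable, and its eigenspaces satisfy

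$$V=V_1\oplus V_0\oplus V_{-1},\qquad V_1=\operatorname{ran}N,\qquad V_1\oplus V_0=\ker N.$$

Every matrix decomposes as $X=\sum_{k=-2}^2X_k$ with $[H,X_k]=kX_k$. We say that $X_k$ has *degree* $k$. Since $H\in\mathfrak h$, we have $\mathfrak h=\bigoplus_k\mathfrak h_k$.

The matrices of degree $2$ are those that vanish on $\ker N$ and map into $\operatorname{ran}N$. They are exactly the $N_R$ with $R=\Pi_0R\Pi_0$.

In the symmetric case $H^\sharp=-H$. As $\sharp$ reverses products, it preserves degrees. In particular, $A_k^\sharp=A_k$.

*Step 2: a rotation.* Applying (R3) to $e^{sH}Ae^{-sH}=\sum_ke^{ks}A_k$ as $s\to\pm\infty$ gives $A_{\pm2}\in\mathcal W$.

Comparing degrees in $NAN=N$ gives $NA_{-2}N=N$. Thus $A_{-2}:V_1\to V_{-1}$ is the inverse of $N:V_{-1}\to V_1$. Identify these two spaces by $N$. On $V_1\oplus V_{-1}$ we then have

$$J:=A_{-2}-N=\begin{bmatrix}0&-I\\I&0\end{bmatrix},$$

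while $J=0$ on $V_0$. Rule (R4) gives $J\in\mathfrak h$, and hence $A_{-2}\in\mathfrak h$.

Put $\rho=e^{\pi J/2}$. Conjugation by $\rho$ reverses degrees, and conjugation by $\rho^2$ multiplies a matrix of degree $k$ by $(-1)^k$. In the symmetric case $\rho^\sharp=\rho$.

*Step 3: reversal of one-directional terms.* We claim that

$$Z\in\mathcal W,\quad \deg Z=\pm2,\quad Z^\sharp=Z\quad\Longrightarrow\quad Z\in\mathfrak h. \tag{10}$$

If $Z$ has degree $2$, then $Z=N_R$. The matrix $R$ is symmetric, either because $Z^\sharp=Z$ or because $\Pi_0$ has rank one. In the coordinates of Step 2,

$$Z+\rho Z\rho^{-1}=\begin{bmatrix}0&R\\-R&0\end{bmatrix}.$$

This element of $\mathcal W$ generates a bounded group, so it lies in $\mathfrak h$. Subtracting it from $\rho Z\rho^{-1}\in\mathcal W$ gives $-Z\in\mathcal W$.

If $Z$ has degree $-2$, apply this argument to $\rho Z\rho^{-1}$. That matrix is fixed by $\sharp$, because $Z$ commutes with $\rho^2$. This proves (10).

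*Step 4: splitting the drift.* By (10), $A_2\in\mathfrak h$. Hence $A_{-1}+A_0+A_1\in\mathcal C$. Conjugating by $e^{sH}$ and using (R3) gives $A_{\pm1}\in\mathcal W$. Conjugation by $\rho^2$ changes their signs, so $A_{\pm1}\in\mathfrak h$. It follows that $A_0\in\mathcal C$.

*Step 5: brackets with $A_0$.* If $X\in\mathfrak h_{\pm2}$, then

$$e^{tX}A_0e^{-tX}=A_0+t[X,A_0]\in\mathcal C$$

for all real $t$. Thus $[X,A_0]\in\mathfrak h$.

Now let $X\in\mathfrak h_{\pm1}$. By (R5) and linearity, we may assume that $X^\sharp=X$ or $X^\sharp=-X$. We have

$$e^{tX}A_0e^{-tX}=A_0+t[X,A_0]+\tfrac12t^2Z\in\mathcal C,\qquad Z=[X,[X,A_0]].$$

Rule (R3) gives $Z\in\mathcal W$. The matrix $Z=X^2A_0-2XA_0X+A_0X^2$ has degree $\pm2$ and is fixed by $\sharp$. By (10) it lies in $\mathfrak h$. We can therefore subtract the quadratic term, and (R3) gives $[X,A_0]\in\mathfrak h$.

Finally, let $\mathfrak k\subset\mathfrak h$ be the Lie algebra generated by the spaces $\mathfrak h_k$ with $k\ne0$. By Step 5, $\mathrm{ad}_{A_0}$ preserves each of these spaces, and so it preserves $\mathfrak k$. By Steps 2 and 4, $A-A_0\in\mathfrak k$. Hence $[A,\mathfrak k]\subset\mathfrak k$. Since $N\in\mathfrak k$, the lemma follows. ∎

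### D. Proof of Theorem 1

Apply Lemmas 1 and 2 to the projector of each nonzero eigenvalue of $P$. By linearity, $\mathrm{ad}_A^kN_P\in\mathfrak h$ for all $k$, so $G\subset\mathcal S$. Together with (4) and the closedness of $G$, this gives

$$\mathcal M_t=Ge^{tA}\qquad\text{for all }t>0. \tag{11}$$

It remains to reach the target exactly. Call a waveform on $[0,\tau]$ *regular* if the matrices

$$\Phi_f(t)^{-1}N_P\Phi_f(t)-N_P,\qquad 0\le t\le\tau,$$

span $\mathfrak g$. The derivative of $\Phi_f(\tau)$ in a direction $v$ is

$$-\Phi_f(\tau)\int_0^\tau v(t)\,\Phi_f(t)^{-1}N_P\Phi_f(t)\,dt.$$

For regular $f$, the zero-mean directions map onto the tangent space $\Phi_f(\tau)\mathfrak g$. Indeed, a linear functional on $\mathfrak g$ that annihilates all these integrals is constant along $\Phi_f^{-1}N_P\Phi_f$, and hence is zero.

We next construct a regular waveform. Let $U\subset\mathfrak g$ be the span of the matrices $\gamma^{-1}N_P\gamma-N_P$, where $\gamma\in Ge^{tA}$ and $0<t<T$. By analyticity, allowing all real $t$ does not enlarge $U$. The matrices $\gamma$ then form a group, and conjugation by this group preserves $U$. Thus $U$ is invariant under $\mathrm{ad}_A$ and $\mathrm{ad}_{\mathfrak g}$. It also contains $[\mathfrak g,N_P]$. By (2) it contains $N_{P^k}$ for $k\ge2$, and hence $N_P$. Therefore $U=\mathfrak g$.

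Choose $\gamma_i\in Ge^{t_iA}$ that give a basis of $U$. After a small perturbation and reordering, $0<t_1<\dots<t_m=\tau<T$. By (11), we can concatenate waveforms to obtain $f_1\in\mathcal F$ with each $\Phi_{f_1}(t_i)$ arbitrarily close to $\gamma_i$. If the approximation is close enough, $f_1$ is regular.

By the implicit function theorem, regular waveforms $f_1+v$, with $v$ of zero mean and $|v|<\frac12$, reach every point of an open set $\mathcal O\subset Ge^{\tau A}$. The set $M\mathcal O^{-1}$ is open in $Ge^{(T-\tau)A}$. By (11) it contains $\Phi_{f_2}(T-\tau)$ for some $f_2\in\mathcal F$. Concatenation gives a regular $f_*$ with $\Phi_{f_*}(T)=M$. Depending on the class $\mathcal F$, this waveform has zero mean or is bounded below by $-\frac12$.

Choose zero-mean $T$-periodic trigonometric polynomials $v_1,\dots,v_m$ whose images under the derivative at $f_*$ form a basis of the tangent space. The Fejér means $f^{(k)}$ of $f_*$ converge to it in $L^1$ and keep its mean and its lower bound. The maps

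$$a\longmapsto\Phi_{f^{(k)}+\sum a_iv_i}(T)\in Ge^{TA}$$

converge locally in $C^1$ to a local diffeomorphism that sends $0$ to $M$. For large $k$ they therefore take the value $M$ at points $a^{(k)}\to0$.

This proves the zero-mean statement. For $P\succeq0$, it also gives a trigonometric polynomial greater than $-1$. Apply that conclusion with $L+P$ in place of $L$, which changes neither $G$ nor its coset, and add $1$ to the resulting waveform. ∎

### E. Proof of Theorem 3

The projector $\Pi$ onto $\operatorname{ran}P$ depends only on the set $\mathcal E$ of forced edges, and $N_\Pi\in\mathfrak g$. Thus $\mathfrak g$ contains the algebra $\mathfrak g_{\mathcal E}$ obtained by replacing $P$ with $\Pi$.

By Theorem 1, it suffices to show that $\mathfrak g_{\mathcal E}$ generically acts on $V/W_0$ as $\mathfrak{sl}(2n-1)$. If this holds at one point $(w,d)$, it holds wherever a determinant formed from finitely many brackets is nonzero. That determinant is a polynomial in $(w,d)$. As there are finitely many sets $\mathcal E$, we need only one good point for each.

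*Step 1: generically, $V/W_0$ is controllable and observable from every edge.* For a fixed edge $e=\{i,k\}$ this is a rank condition. We may therefore set all weights outside a spanning tree through $e$ to zero, and take the other parameters positive. Then $0$ is a simple eigenvalue of $A$. By the eigenvector test, failure means that

$$(s^2I+sD+L)u=0,\qquad s\ne0,\quad u\neq0,\quad u_i=u_k.$$

If $u_i\ne0$, the two subtrees obtained by deleting $e$ share the eigenvalue $s$. If $u_i=0$, some node where $u$ vanishes has a neighbor where it does not. The equation at that node forces a second such neighbor. Two branches at the node, with the node held fixed, then share the eigenvalue $s$.

In both cases, two subsystems with disjoint parameter sets share a nonzero eigenvalue. Replacing the parameters $(w,d)$ of one of them by $(t^2w,td)$ multiplies its eigenvalues by $t$. Such coincidences therefore occur only on a null set, and there are finitely many pairs of subsystems.

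*Step 2: irreducibility.* Take $d$ with distinct entries. On each component $C$ of the forced subgraph, the eigenvectors of $\Pi D\Pi$ in $\operatorname{ran}\Pi$ are the vectors $u_\mu$ supported on $C$ with entries

$$(u_\mu)_i=\frac1{d_i-\mu},\qquad\text{where}\quad\sum_{i\in C}\frac1{d_i-\mu}=0.$$

After adding small constants to $d$ on the different components, all the eigenvalues $\mu$ are distinct.

Since $Du_\mu=\mu u_\mu+\mathbf 1_C$, two different eigenvectors on $C$ satisfy $u_\mu^\top D^2u_{\mu'}=|C|$. By (5), $u_\mu^\top M_3u_{\mu'}\ne0$ for small $w$. These conditions are open, so we may assume that Step 1 holds as well.

Let $W\neq0$ be a subspace of the complexification of $V/W_0$ that is invariant under $A$ and $N_\Pi$. The space $U=\{\Pi\phi:(\phi,\dot\phi)\in W\}$ is nonzero by observability, and it is invariant under $M_2$ and $M_3$. It therefore contains one $u_\mu$, and then all the eigenvectors on the same component. So $U$ contains an edge vector $e$, and $(0,e)\in W$. By controllability, $W$ is the whole space.

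*Step 3: an element of rank one.* Use the grading from Step 1 of Lemma 2 with $N=N_\Pi$. The component $A_2$ is a linear combination of the matrices $\mathrm{ad}_H^kA$, $k\ge1$, so it lies in $\mathfrak g_{\mathcal E}$. The projectors onto $V_1$ and $V_{-1}$ are

$$NA-\tfrac12NA^2N\qquad\text{and}\qquad AN-\tfrac12NA^2N.$$

Using $NA^kN=N_{M_k}$, we obtain

$$A_2=N_R,\qquad R=M_3-\tfrac34M_2^2.$$

Let $z$ be the coordinate vector of an endpoint of a forced edge. At $w=0$, $d=z$, we have

$$R=\big(1-\tfrac34|\Pi z|^2\big)\Pi zz^\top\Pi,$$

which has rank one. Choose the point in Step 2 close to this one. Then $R$ has a simple nonzero eigenvalue, with unit eigenvector $v$. The projector $vv^\top$ is a polynomial in $R$ without constant term. Hence $\mathfrak g_{\mathcal E}$ contains $N_{vv^\top}$, which has rank one on $V/W_0$.

We now use the classification in [20]: an irreducible complex matrix Lie algebra that contains a matrix of rank one is $\mathfrak{gl}$, $\mathfrak{sl}$, $\mathfrak{sp}$, or $\mathfrak{sp}\oplus\mathbb CI$, in its standard representation. Apply it to the complexification of $\mathfrak g_{\mathcal E}+\mathbb RA$ acting on $V/W_0$. The dimension $2n-1$ is odd, which excludes the symplectic cases. Taking derived algebras shows that $\mathfrak g_{\mathcal E}$ acts as $\mathfrak{sl}(2n-1,\mathbb R)$. ∎

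### F. Proof of Theorem 4

We express the derivative of the Floquet exponents through a Green's function, as in [21]. Put $c=Lu+\kappa^2u$, which lies in $\operatorname{ran}P$, and let

$$\beta=\frac{c^\top P^+c}{2\kappa}=\frac{u^\top LP^+Lu}{2\kappa}.$$

For $0\le\lambda\le1$, $\operatorname{Im}\theta>0$ and $\eta>0$, consider

$$\mathcal K_\lambda=\frac{d^2}{dt^2}+L-(1-\lambda)(uc^\top+cu^\top)+(\theta+f)P+\mathrm i\eta(I-uu^\top).$$

Suppose that $\mathcal K_\lambda\phi=0$ has a Floquet solution with multiplier of modulus one. Taking the imaginary part of $\int_0^T\phi^*\mathcal K_\lambda\phi\,dt$ shows that $\phi=yu$. Then $\ddot y=\kappa^2y$, which forces $y=0$.

The equation is therefore hyperbolic. On $L^2(\mathbb R)$, the inverse $\mathcal K_\lambda^{-1}$ has a continuous, exponentially decaying kernel with

$$g(t,t')^\top=g(t',t),\qquad g(t+T,t'+T)=g(t,t').$$

Let $h_\lambda=T^{-1}\sum_{|z|>1}\log|z|$, where the sum is over the Floquet multipliers. At $\lambda=0$ the coordinate along $u$ decouples, so $h_0\ge\kappa$.

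Let $\mathcal A(t)$ be the first-order generator and $\pi(t)$ the projector onto its unstable subspace along the stable one. The upper right block of $\pi(t)$ is $-g(t,t)$. Differentiating the monodromy matrix gives

$$\partial_\lambda h_\lambda=\frac1T\operatorname{Re}\int_0^T\operatorname{tr}(\pi\,\partial_\lambda\mathcal A)\,dt=\frac2T\operatorname{Re}\int_0^Tu^\top g(t,t)c\,dt.$$

The component along $u$ of the equation for $g$ yields

$$u^\top g(t,t)c=\lambda\int_{\mathbb R}\frac{e^{-\kappa|t-t'|}}{2\kappa}\,c^\top g(t',t)c\,dt'.$$

Let $\chi_r(t)=e^{-\kappa(t-r)}$ for $t>r$, and $\chi_r(t)=0$ otherwise. The scalar kernel above equals $\int\chi_r(t)\chi_r(t')\,dr$. By periodicity, we may restrict $r$ instead of $t$ to $[0,T]$. Thus $h_0-h_1=\operatorname{Re}m(\theta)$, where

$$m(\theta)=-\int_0^1\frac{2\lambda}{T}\int_0^T\big\langle c\chi_r,\mathcal K_\lambda^{-1}c\chi_r\big\rangle\,dr\,d\lambda$$

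is analytic in $\theta$. The inner product is linear in its second argument.

For $\phi=\mathcal K_\lambda^{-1}c\chi_r$, the Cauchy–Schwarz inequality gives

$$\operatorname{Im}\theta\,\|P^{1/2}\phi\|^2\le-\operatorname{Im}\langle c\chi_r,\phi\rangle\le|\langle c\chi_r,\phi\rangle|\le\beta^{1/2}\|P^{1/2}\phi\|.$$

Hence $\operatorname{Im}m\ge0$ and $|m|\le\beta/\operatorname{Im}\theta$. Let $\eta\to0$ along a sequence, using Montel's theorem and the continuity of the multipliers. We obtain an analytic function $m$ with

$$\operatorname{Im}m\ge0,\qquad |m(\theta)|\le\frac\beta{\operatorname{Im}\theta},\qquad \operatorname{Re}m\ge\kappa-h. \tag{12}$$

This proves (8).

Suppose that $\Theta_f$ is nonempty. The function $h$ is continuous on $\mathbb C$ and vanishes on $\Theta_f$. By (12), $m$ is nonconstant, so $\operatorname{Im}m>0$. For $0<\kappa'<\kappa$, the harmonic function

$$\psi=\arg\frac1{\kappa'-m}$$

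takes values in $(0,\pi)$ and exceeds $\pi/2$ near every point of $\Theta_f$. The Poisson formula gives

$$y\,\psi(\mathrm iy)\ge\frac12\int_{\Theta_f}\frac{y^2}{x^2+y^2}\,dx.$$

By (12), the left side is at most $\beta/\kappa'+o(1)$ as $y\to\infty$. Letting $y\to\infty$ and then $\kappa'\to\kappa$ gives $|\Theta_f|\le2\beta/\kappa$, as claimed.

*Sharpness.* Let $n=2$ and let $P$ have rank one. After an orthogonal change of coordinates and a rescaling and shift of $\theta$, the equations are

$$\ddot x+(\theta+f)x+cy=0,\qquad \ddot y-\kappa^2y+cx=0,$$

where $c$ is now a scalar. We may assume $c\ne0$. Fix a compact interval $\mathcal I\subset(-c^2/\kappa^2,0)$.

For a free particle, apply kicks $\dot x\mapsto\dot x+kx$ at times $0,\delta,2\delta$, with strengths $k_1,k_2,k_1$ given by

$$k_1=-\frac1\delta-\frac2a,\qquad k_2=-\frac{a+2\delta}{\delta^2}.$$

Direct multiplication shows that the resulting map is $(x,\dot x)\mapsto(x-a\dot x,\dot x)$. The position is piecewise linear and is $O(\delta)$ at the middle kick. So the position components of both fundamental solutions stay bounded as $\delta\to0$. Variation of constants involves only these components. The remaining terms of the coupled system therefore change the map by $O(\delta)$, uniformly for $\theta\in\mathcal I$.

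Take $a=(1+\mu)T$, and follow the kicks by unforced motion for time $T$. The limiting monodromy matrix is $I+T\hat A+O(T^2)$, where $\hat A$ generates

$$\dot x=-\mu p,\qquad \dot p=-\theta x-cy,\qquad \ddot y=\kappa^2y-cx.$$

The squared frequencies of this system have sum $-\mu\theta-\kappa^2$ and product $\mu(c^2+\theta\kappa^2)$. For large $\mu$ they are positive and distinct throughout $\mathcal I$.

The monodromy matrix is symplectic, so its spectrum is invariant under $z\mapsto1/\bar z$. For small $T$ its eigenvalues are therefore simple and lie on the unit circle. This persists, uniformly on $\mathcal I$, when $\delta$ is small and the kicks are replaced by short pulses. Hence $\mathcal I\subset\Theta_f$ for some periodic $f$, and $|\mathcal I|$ can be taken arbitrarily close to $c^2/\kappa^2$. ∎
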